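# Breaking the Tie Between In-context and In-weight Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

In-context learning can emerge and then disappear during training, even on data where it achieves the same zero loss as memorization. Theories that compare the errors of the two strategies cannot decide this tie. We decide it for a two-layer attention model trained by unregularized gradient flow, in which the first layer is a gate between a context input and the embedding of its label. The gate turns out to compare margins rather than errors. We prove that once the training loss is small, the gate converges to in-weight prediction, provided that the label embeddings may grow longer than the class means. This holds for any class frequencies, any context length, and jointly trained deep encoders. For $C$ random classes in dimension $d$, we follow training from zero initialization. In-context learning emerges by time $d\log d$ and is overruled by memory at $\log t=(2\sqrt3+o(1))\rho^3\sqrt{C/d}$, where $\rho$ is the length of a class mean. Later it falls to chance. Capping the embeddings at any length below $\rho$ makes it permanent, and no cap above $\rho$ does.

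## 1 Introduction

A model that is shown labelled examples before a query can answer in two ways. It can copy the label of a similar example, which is in-context learning (ICL). It can also recall the label from training, which is in-weight learning (IWL). The training distribution affects which ability a transformer acquires (Chan et al., 2022; Reddy, 2024). So does the length of training: ICL often appears early and then fades (Singh et al., 2023).

Chan et al. (2025) explained these effects with a gate that learns to follow the predictor with the smaller error. When the context is sometimes useless, memorization eventually becomes more accurate and the gate switches to it. They left one case open. If the context always contains the answer, both strategies can be perfect and the errors give the gate no reason to switch. This is the setting in which Singh et al. (2023) observed transience.

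Singh et al. (2025) later identified the mechanism experimentally in two-layer transformers. The first-layer heads stop attending to the previous token and start attending to the current one. The network then selects the memorized label from those shown in the context, whatever inputs they are paired with. We prove that gradient flow produces this switch and this final strategy in an exact tie.

**Contributions.** We study an induction head whose keys are produced by a trainable first-layer gate.

1. *The tie is broken in favour of IWL* (Theorem 1). If the label embeddings may be longer than the class means, then every trajectory that reaches a small loss ends with a first layer that attends to the current token. The prediction becomes independent of the context inputs. No label noise, gradient noise or weight decay is needed.
2. *The lifetime of ICL has sharp asymptotics* (Theorem 2). On a finite-sample version of the synthetic data of Chan et al. (2025), we prove that ICL emerges, is overruled by memory, and finally disappears. We find the exact constant in the logarithm of the time at which it is overruled.
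3. *There is a sharp threshold for permanence* (Theorem 3). On the same data, ICL survives forever if the embeddings are capped below the length of the class means, and it is transient under any larger cap.

**Additional related work.** Earlier models of the tie supply the preference for memorization from outside. Nguyen and Reddy (2025) regularize the attention head more strongly than the memorizing network, and find no transience without regularization. The toy model of Singh et al. (2025) adds a positive offset to the loss of ICL, together with a competition penalty. Turnbull and Simon (2026) and Cagnetta and Christensen (2026) derive transience for kernel regression and for a topic model, where the memorizing predictor has lower risk. Musat et al. (2026) study circuit competition on an invariant manifold, including how early IWL delays ICL. To our knowledge, transience under unregularized training has not been proved when both strategies attain zero loss.

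Our architecture follows the smeared keys of Olsson et al. (2022) and resembles the reduced transformer of Nichani et al. (2024). That gradient descent favours large margins is well known (Soudry et al., 2018; Tarzanagh et al., 2023). We adapt the margin monotonicity argument of Lyu and Li (2020), the regret argument of Zinkevich (2003), and norm-balancing identities like those of Du et al. (2018). The idea of studying the gate through regret comes from Chan et al. (2025). Nacson et al. (2019) and Kunin et al. (2023) show that margin maximization can discard the shallower parts of a network. Depth alone cannot explain our results, because with capped embeddings both strategies have the same degree of homogeneity. Anand et al. (2025) found empirically that resetting embeddings preserves ICL.

## 2 Theoretical analysis

We first show that the in-weight strategy has the better margin, and then that the gate follows the margin. Proofs are in Appendix A. Norms and inner products of matrices are Frobenius unless marked otherwise.

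### 2.1 Setting

Let $\mathcal X$ be a finite input space and let there be $C$ classes. An example is a prompt $\tilde x=(x_1,y_1,\dots,x_L,y_L,x)$ with a target $y$. Position $l$ is *relevant* if $y_l=y$.

**Data-generating process.** Each class $c$ has a distribution $P_c$ on $\mathcal X$. First $(x,y,y_1,\dots,y_L)$ is drawn from any distribution under which a relevant position always exists and an irrelevant one sometimes exists. Then the inputs $x_l\sim P_{y_l}$ are drawn independently. Class frequencies and numbers of relevant positions are otherwise arbitrary. A *training example* is an example of positive probability, and $p$ is the smallest such probability.

**Predictors.** The model has three components:

- label embeddings $U=(u_1,\dots,u_C)\in\mathbb R^{d\times C}$;
- an encoder $v(x;\phi)\in\mathbb R^d$ with $\|v\|\le1$;
- a query map $q(x;\theta,\phi)\in\mathbb R^d$, positively homogeneous of degree $D\ge1$ in $\theta$, with $\|q\|\le B\|\theta\|^D$.

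The maps $v$ and $q$ are continuously differentiable in the parameters and otherwise arbitrary. For example, $v$ can be a smooth deep network with bounded output and $q=W_K^\top W_Qv$. The in-weight predictor $g$ scores label $c$ by $\langle q(x),u_c\rangle$. The in-context predictor $h$ scores label $y_l$ by $\langle q(x),v(x_l)\rangle$.

**Two-layer model.** In the first layer, each label token attends to itself with weight $\alpha=1/(1+e^{-a})$ and to the preceding input with weight $1-\alpha$. The second layer attends to the label tokens and copies their labels:
$$
s_l=\big\langle q(x),\,(\lambda+\alpha)u_{y_l}+(1-\alpha)v(x_l)\big\rangle,
\qquad
f(\tilde x)_c=\frac{\sum_{l:y_l=c}e^{s_l}}{\sum_l e^{s_l}} .
$$
The constant $\lambda\ge0$ is the weight of the residual connection. With $U=0$ the model is a pure induction head and follows any relabelling of the context. With $\alpha=1$ it ignores the context inputs and uses $g$ to choose among the displayed labels. This is our form of IWL, which Singh et al. (2025) call *context-constrained*.

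**Training.** The loss is $\mathcal L=\mathbb E\,\ell$, where $\ell=-\log f(\tilde x)_y$. All parameters $\vartheta=(\theta,\phi,U,a)$ follow gradient flow at the same rate. We allow a cap $\|U\|\le R\sqrt C$ on the root-mean-square length of the embeddings, enforced by projection; $R=\infty$ means no cap. Thus $\dot U=-\nabla_U\mathcal L-\xi U$, where $\xi\ge0$ and $\xi=0$ off the boundary. Our statements apply to any locally absolutely continuous solution on $[0,\infty)$, with derivatives understood almost everywhere.

### 2.2 Selection by margin

The *margin* of an example is
$$
m=\log\sum_{l:y_l=y}e^{s_l}-\log\sum_{l:y_l\ne y}e^{s_l},
$$
so $\ell=\log(1+e^{-m})$. Let $\mu_c=\mathbb E_{x\sim P_c}v(x)$ be the class means, let $M=(\mu_1,\dots,\mu_C)$, and let $\delta_l=-\partial\ell/\partial s_l$. Define
$$
J_g=\mathbb E\sum_l\delta_l\langle q(x),u_{y_l}\rangle,\qquad
J_h=\mathbb E\sum_l\delta_l\langle q(x),v(x_l)\rangle,\qquad
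\bar J_h=\mathbb E\sum_l\delta_l\langle q(x),\mu_{y_l}\rangle .
$$
The first two are the score gaps of $g$ and $h$, weighted towards the examples that currently have the largest loss. The third replaces each context input by its class mean. The gate obeys
$$
\dot a=\alpha(1-\alpha)(J_g-J_h). \tag{1}
$$
It can therefore move even when neither predictor makes a mistake. Set
$$
T=(\lambda+\alpha)J_g+(1-\alpha)J_h,\qquad \bar T=(\lambda+\alpha)J_g+(1-\alpha)\bar J_h,
$$
$$
b=2+\log(L/p),\qquad \Lambda=\log(1/\mathcal L)-b .
$$

**Proposition 1.** *If $\Lambda>0$, then every training example has $m\ge\Lambda$, and*
$$
\mathcal L\Lambda\le T\le\mathcal L(\Lambda+2b),\qquad \bar T\ge\mathcal L\Lambda .
$$
*If every example has exactly one relevant position, then $\bar T\ge T$ for all parameter values.*

So, to leading order, a class mean is at least as good a key as a random member of the class. A label embedding can imitate the class mean, and it can beat the mean by being longer.

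**Proposition 2.** *Suppose $\Lambda(t_0)>0$, and let $\gamma=\Lambda/\|\theta\|^D$. For $t\ge t_0$,*
$$
\frac{d}{dt}\log\gamma\ge\frac{\|\dot U\|^2}{T},\qquad
\frac{d}{dt}\frac1{\mathcal L}\ge\frac{D^2\Lambda^2}{\|\theta\|^2}.
$$
*Moreover, $\mathcal L\to0$ and $\int_{t_0}^\infty T\,dt=\infty$.*

### 2.3 Learning to ignore the context

The existence of better embeddings does not mean that training finds them. A successful induction head drives both $\mathcal L$ and $\alpha$ towards zero, which suppresses the gradients of the embeddings and of the gate. We rule out a stall with a regret inequality whose comparator is the stretched matrix $M/r$. For $r\in(0,1]$, define $\Psi_r$ by
$$
\Psi_r(0)=0,\qquad
\Psi_r'(a)=\frac{\lambda+\alpha}{\alpha(1-\alpha)}\Big(1-\frac{(1-r)(1-\alpha)}{1+\lambda}\Big).
$$
Since $\Psi_r'\ge r$, this is an increasing bijection of $\mathbb R$.

**Proposition 3.** *Whenever $\|M\|\le rR\sqrt C$,*
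$$
\frac{d}{dt}\Psi_r(a)\ \ge\ \langle\dot U,\,rU-M\rangle+(\lambda+\alpha)\Big(\frac{1-r}{1+\lambda}\,T+\frac{\bar T-T}{1-\alpha}\Big).
$$

For fixed $M$, the first term is the derivative of $\|rU-M\|^2/(2r)$. Its integral is bounded below, so learning the embeddings costs the gate only a finite amount. For $r<1$, the advantage of the longer keys accumulates without limit.

**Theorem 1 (ICL is transient in a tie).** *Suppose that $\lambda>0$, or that $\lambda=0$, $R<\infty$ and the encoder $v$ is fixed. Suppose also that $\|M\|\le rR\sqrt C$ at all times, for some $r<1$. If $\mathcal L(t_0)<p/(e^2L)$ at some time $t_0$, then as $t\to\infty$,*
$$
\mathcal L\to0,\qquad\alpha\to1,\qquad
\min_{x_1',\dots,x_L'\in\mathcal X}f(x_1',y_1,\dots,x_L',y_L,x)_y\to1
$$
*for every training example $(x_1,y_1,\dots,x_L,y_L,x)$ with target $y$.*

The condition on $M$ is automatic when $R>1$, and in particular without a cap. The theorem applies to a run that starts from an arbitrarily accurate induction head, with $U=0$ and $\alpha$ arbitrarily small. Such a run still ends by returning the memorized label, even when the context pairs the query itself with another label.

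## 3 Synthetic classification

Theorem 1 describes the end of training. We now analyze a whole trajectory, with no assumption on the loss.

**Data.** We generate classes as in Chan et al. (2025), with finitely many exemplars each. Class $c$ has a uniformly random prototype on the unit sphere of $\mathbb R^d$. Its $n$ exemplars are obtained by adding independent $\mathcal N(0,\sigma^2I)$ noise to the prototype and normalizing, and $P_c$ is uniform on them. We let $d\to\infty$ with
$$
\rho=(1+\sigma^2d)^{-1/2}\in(0,1]\ \text{ fixed},\qquad C\ge d^4,\qquad n\ge d,\qquad\log(Cn)\le d^{1/6}.
$$
The context length is two. A pair of distinct labels $(y,y^-)$ is drawn uniformly, and then $x,x^+\sim P_y$ and $x^-\sim P_{y^-}$ are drawn independently. The context consists of $(x^+,y)$ and $(x^-,y^-)$ in random order.

**Setup.** We take $\lambda=1$, $v(x)=x$ and $q(x)=W^\top x$, with a full $d\times d$ matrix $W$. Training starts at $W=0$, $U=0$, $a=0$.

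With probability tending to one, the tie is exact (Lemma 1). With $W=\beta I$ and $\beta\to\infty$, the loss tends to zero for the pure induction head $U=0$. It also tends to zero for the pure in-weight model $U=M$, $\alpha=1$.

**Evaluation.** We measure the probability assigned to the in-context answer on two kinds of prompts:
$$
\mathrm{Flip}=\mathbb E\,f(x^+,y^-,x^-,y,x)_{y^-},\qquad
\mathrm{Relabel}=\mathbb E\,f(x^+,c,x^-,c',x)_{c}.
$$
Here $(c,c')$ is an independent uniform pair of distinct labels. Flip is the test of Singh et al. (2025), which sets the context against the memorized label. Relabel is a randomized version of the out-of-base-distribution test of Chan et al. (2025), and its chance level is $1/2$.

**Main results.** Write $\tau=\rho^3\sqrt{C/d}$.

**Theorem 2 (emergence and lifetime).** *Let $R=\infty$ and fix $\eta\in(0,1)$. With probability tending to one over the data, every training example has positive margin at every $t>0$, and the following hold uniformly in $t$.*

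*(a) If $d\log d\le t\le e^{(6\sqrt2-\eta)\tau}$, then $\alpha\le1/d$ and $\mathrm{Relabel}=1-o(1)$. If also $t\le e^{(2\sqrt3-\eta)\tau}$, then $\mathrm{Flip}=1-o(1)$.*

*(b) If $t\ge e^{(2\sqrt3+\eta)\tau}$, then $\mathrm{Flip}=o(1)$.*

*(c) If $t\ge e^{(8\sqrt2+\eta)\tau}$, then $1-\alpha=O(1/C)$ and $\mathrm{Relabel}=\frac12+o(1)$. Replacing the context inputs by arbitrary unit vectors changes the output by $O(C^{-1/2})$.*

Training thus passes through three phases while the loss decreases monotonically.

| $(\log t)/\tau$ | First layer attends to | Flip | Relabel | Behaviour |
|---|---|---|---|---|
| $(0,\,2\sqrt3)$ | previous token | 1 | 1 | ICL |
| $(2\sqrt3,\,6\sqrt2)$ | previous token | 0 | 1 | ICL, overruled by memory in a conflict |
| $(8\sqrt2,\,\infty)$ | current token | 0 | 1/2 | IWL |

The proof explains the constants. While the gate is closed, there is an increasing scalar $z$ with
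$$
U\approx(z-1)M,\qquad\|W\|^2\approx(z^2-1)\|M\|^2,\qquad\log t\approx z\sqrt{z^2-1}\,\tau .
$$
At $z=2$ the embeddings catch up with the class means, and memory starts to win conflicts. The gate has by then accumulated a preference for the context, which is cancelled only at $z=3$.

The times are exponential because the gradient is exponentially small. From the emergence of ICL to the start of the last phase, the parameters travel a distance of only $O(\sqrt C)$ (Lemma 3). Normalized gradient flow follows the same path at unit speed.

**Capping the embeddings.** The length condition in Theorem 1 is the exact boundary on these data.

**Theorem 3 (threshold for permanence).** *Fix a cap $R>0$. With probability tending to one over the data:*

*(a) If $R<\rho$, then $\alpha=o(1)$, $\mathrm{Flip}=1-o(1)$ and $\mathrm{Relabel}=1-o(1)$, uniformly over all $t\ge d\log d$.*

*(b) If $R>\rho$, then both scores reach $1-o(1)$, but $\alpha\to1$ and $\mathrm{Flip}\to0$ as $t\to\infty$.*

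*In both cases $\mathcal L\to0$.*

## 4 Conclusion

In our model, equal error does not make ICL and IWL equally attractive to gradient flow. The gate follows the margin, and a label embedding that may outgrow its class mean is a better key than an example from the class. This accounts for transience in a tie and for the switch from previous-token attention to self-attention. It also gives a way to prevent both without giving up zero training loss.

The model has one head, a two-token window in the first layer and a fixed copying readout. We do not prove the same statements for full transformers or adaptive optimizers, and we have not optimized the condition $C\ge d^4$. The analysis uses the independence of the context inputs given their labels. When classes have several exemplars, this fails if the context repeats the query exactly, which is how Singh et al. (2025) made ICL persistent. Whether capping the label embeddings also protects ICL in larger networks remains to be tested.

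## A Proofs for Section 2

Examples without an irrelevant position have $m=\infty$, $\ell=0$ and $\delta_l=0$. For the others, put $w=1/(1+e^m)=1-e^{-\ell}\le\ell$. Let $\pi$ be the softmax of the scores, taken separately over the relevant and the irrelevant positions. Then $\delta_l=w\pi_l$ at relevant positions and $\delta_l=-w\pi_l$ at irrelevant ones.

Let $\bar s_l$ be the score with $v(x_l)$ replaced by $\mu_{y_l}$. Let $N$ be the matrix with columns $N_c=\mathbb E\sum_{l:y_l=c}\delta_l\,q(x)$. Then $J_g=\langle N,U\rangle$, $\bar J_h=\langle N,M\rangle$, and
$$
T=\mathbb E\sum_l\delta_ls_l,\qquad
\bar T=\mathbb E\sum_l\delta_l\bar s_l=\langle N,(\lambda+\alpha)U+(1-\alpha)M\rangle. \tag{2}
$$
Since $\sum_l|\delta_l|=2w$, both $\|N\|$ and $|J_h|$ are at most $2\mathcal LB\|\theta\|^D$. Euler's identity and the chain rule give
$$
\langle\theta,\dot\theta\rangle=DT,\qquad \dot U=(\lambda+\alpha)N-\xi U,\qquad\dot{\mathcal L}=-\|\dot\vartheta\|^2. \tag{3}
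$$
The last identity uses $\xi\langle U,\dot U\rangle=0$, which holds because $\|U\|$ has zero derivative almost everywhere on the set of times where it equals the cap. The same fact gives $\|\dot U\|\le(\lambda+\alpha)\|N\|$.

**Proof of Proposition 1.** Put $k=\log(p/\mathcal L)=\Lambda+\log L+2$. Every training example has $\ell\le e^{-k}\le1$. As $m=-\log(e^\ell-1)$,
$$
\Lambda+\log L+1=k-1\le m\le\log(1/\ell). \tag{4}
$$
A log-sum-exp exceeds the softmax average of its arguments by an entropy in $[0,\log L]$. Hence $|\sum_l\delta_ls_l-wm|\le w\log L$, and
$$
w(\Lambda+1)\le\sum_l\delta_ls_l\le\ell\,\big(\log(1/\ell)+\log L\big).
$$
By concavity of $\ell\log(1/\ell)$, this gives $T\le\mathcal L(\log(1/\mathcal L)+\log L)\le\mathcal L(\Lambda+2b)$. Also $w\ge(1-e^{-k})\ell$ and $(\Lambda+1)e^{-k}\le1$, so $T\ge(\Lambda+1)\mathbb Ew\ge\mathcal L\Lambda$.

Now fix the query and all labels. Within the supports of the $P_{y_l}$, choose the relevant inputs to minimize their scores and the irrelevant inputs to maximize theirs. By independence this is a training example. Its margin is at most $\log L+\bar s_i-\bar s_j$ for every relevant $i$ and irrelevant $j$. So (4) gives $\bar s_i-\bar s_j\ge\Lambda+1$. The $\bar s_l$ do not depend on the context inputs, and therefore $\bar T\ge(\Lambda+1)\mathbb Ew\ge\mathcal L\Lambda$.

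With exactly one relevant position, $\ell$ is convex in the score vector $s$. Thus $\langle\nabla\ell(s)-\nabla\ell(\bar s),s-\bar s\rangle\ge0$. Given the query and the labels, $s-\bar s$ has mean zero. Hence $\bar T-T=\mathbb E\langle\nabla\ell(s),s-\bar s\rangle\ge0$. ∎

**Proof of Proposition 2.** Since $\Lambda$ is nondecreasing, $T>0$ and $\theta\neq0$ for $t\ge t_0$. By (3), $\|\dot\theta\|\ge DT/\|\theta\|$. Using $T\ge\mathcal L\Lambda$,
$$
\frac{\dot\Lambda}{\Lambda}=\frac{\|\dot\vartheta\|^2}{\mathcal L\Lambda}
\ge\frac{D^2T}{\|\theta\|^2}+\frac{\|\dot U\|^2}{T}
=\frac{d}{dt}\log\|\theta\|^D+\frac{\|\dot U\|^2}{T},
$$
$$
\frac d{dt}\frac1{\mathcal L}=\frac{\|\dot\vartheta\|^2}{\mathcal L^2}\ge\frac{D^2\Lambda^2}{\|\theta\|^2}=D^2\Lambda^{2-2/D}\gamma^{2/D}.
$$
The last expression is positive and nondecreasing, so $\mathcal L\to0$.

Suppose $\int T<\infty$. Then $\theta$ is bounded by (3), and $\int\mathcal L<\infty$ because $T\ge\mathcal L\Lambda(t_0)$. It follows that $\int\|\dot U\|<\infty$. All scores are then bounded, which contradicts $\mathcal L\to0$. ∎

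**Proof of Proposition 3.** The definition of $T$ gives $(1-\alpha)(J_g-J_h)=(1+\lambda)J_g-T$. With (1),
$$
\frac d{dt}\Psi_r(a)=(\lambda+\alpha)\Big((rJ_g-\bar J_h)+(\bar J_h-J_h)+\frac{1-r}{1+\lambda}T\Big).
$$
Here $\bar J_h-J_h=(\bar T-T)/(1-\alpha)$, and
$$
(\lambda+\alpha)(rJ_g-\bar J_h)=\langle\dot U+\xi U,\,rU-M\rangle .
$$
If $\xi>0$, then $r\|U\|=rR\sqrt C\ge\|M\|$, so $\langle U,rU-M\rangle\ge0$. ∎

**Proof of Theorem 1.** The hypothesis on the loss says that $\Lambda(t_0)>0$. By Proposition 2, $\Lambda\to\infty$, $\int T=\infty$ and $\gamma$ is nondecreasing. We show that $a\to\infty$ in each of two cases.

*Case 1: $\gamma\to\infty$.* Then $|J_h|\le2\mathcal LB\|\theta\|^D\le2BT/\gamma=o(T)$. For large $t$,
$$
(\lambda+\alpha)(J_g-J_h)=T-(1+\lambda)J_h\ge T/2,
$$
so $\dot a\ge\alpha(1-\alpha)T/(2+2\lambda)$. Thus $a$ is eventually increasing, and a finite limit would contradict $\int T=\infty$.

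*Case 2: $\gamma$ is bounded.* Then $\int\|\dot U\|^2/T<\infty$.

We first check that $U$ is bounded. This is clear if $R<\infty$. Otherwise $\lambda>0$ and $\xi=0$. For large $t$, Proposition 1 and (2) give $T/2\le\bar T\le\|\dot U\|(\|U\|+\sqrt C/\lambda)$. Hence
$$
\frac d{dt}\log\big(\|U\|+\sqrt C/\lambda\big)\le\frac{2\|\dot U\|^2}{T},
$$
and the right side is integrable.

Let $c_0=(1-r)/(3+3\lambda)$. There is a bounded function $V(t)$ with
$$
\langle\dot U,rU-M\rangle+\dot V\ge-c_0(\lambda+\alpha)T .
$$
If $\lambda=0$, then $M$ is fixed and we take $V=-\|rU-M\|^2/(2r)$. If $\lambda>0$, let $K=\sup_t\|rU-M\|$ and take $V=\frac{K^2}{4c_0\lambda}\int_{t_0}^t\|\dot U\|^2/T$. The inequality then follows from $K\|\dot U\|\le c_0\lambda T+\dot V$.

Put $Y=\Psi_r(a)+V$. Proposition 1 gives $T-\bar T\le2bT/\Lambda$, so Proposition 3 yields
$$
\dot Y\ge(\lambda+\alpha)\,T\Big(2c_0-\frac{2b}{(1-\alpha)\Lambda}\Big).
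$$
Fix a level $A$. When $Y\le A$, the gate $\alpha$ is bounded away from one. Since $\Lambda\to\infty$, there is a time $t_A$ after which $\dot Y\ge c_0(\lambda+\alpha)T$ whenever $Y\le A$. Consequently $Y\ge\min\{Y(t_A),A\}$ after $t_A$, so $\alpha$ is also bounded away from zero. As $\int T=\infty$, $Y$ reaches $A$ and never falls below it again. The level was arbitrary, so $Y\to\infty$ and $a\to\infty$.

Finally, replacing the context inputs changes each score by at most
$$
2(1-\alpha)B\|\theta\|^D\le2(1-\alpha)B\Lambda/\gamma(t_0)=o(\Lambda).
$$
The modified example therefore has margin at least $(1-o(1))\Lambda\to\infty$. ∎

## B Proofs for Section 3

Asymptotic notation now refers to $d\to\infty$ and is uniform in $t$. Constants may depend on $\rho$, $\eta$ and $R$. The symbols $\mathbb E$ and $o_P$ refer to a random example from the fixed data set.

Write $X=x(x^+-x^-)^\top$. The margin is $m=m_{\rm IC}+m_{\rm IW}$, where
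$$
m_{\rm IC}=(1-\alpha)\langle W,X\rangle,\qquad m_{\rm IW}=(1+\alpha)x^\top W(u_y-u_{y^-}).
$$
The margin in favour of the in-context answer is $m_{\rm IC}-m_{\rm IW}$ on a Flip prompt. It is $m_{\rm IC}+(1+\alpha)x^\top W(u_c-u_{c'})$ on a Relabel prompt.

In this setting $T=\mathbb E[wm]=\frac{d}{dt}\frac12\|W\|^2$ and $\bar T\ge T$. Let $G(a)=a+(1-e^{-a})/2$, so that $G'(a)=(1+\alpha)/(2\alpha)$. While the cap is inactive, (1) gives
$$
\frac d{dt}G(a)=(1+\alpha)(J_g-T/2)=\langle U,\dot U\rangle-\frac{1+\alpha}2T .
$$
If $T\ge0$ up to the present time, it follows that
$$
G(a)\le\tfrac12\|U\|^2-\tfrac14\|W\|^2. \tag{5}
$$
Note also that $\alpha\ge1/d$ implies $G(a)\ge-d$.

### B.1 Regularity of the data

**Lemma 1.** *With probability tending to one:*

1. *$\operatorname{tr}X\ge\rho^2-d^{-1/3}$ for every training example.*
2. *The traceless part of $\mathbb EX$ has norm at most $d^{-3/2}$.*
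3. *$\mathbb E(\langle A,X\rangle-\rho^2\operatorname{tr}A/d)^2\le\|A\|^2d^{-2}\log d$ for every matrix $A$.*
4. *All eigenvalues of $MM^\top/C$ are $(\rho^2+o(1))/d$, and all eigenvalues of $\mathbb E\,xx^\top$ are $(1+o(1))/d$.*

*Proof.* Apply Bernstein's inequality to the inner product and the squared norms of two exemplars before normalization. For distinct draws from one class, this gives $\Pr(|\langle x,x'\rangle-\rho^2|>s)\le Ke^{-ds^2/K}$, with $K$ depending only on $\rho$. For draws from different classes, the same holds with $0$ in place of $\rho^2$. A union bound over at most $(Cn)^2$ pairs proves item 1.

Consider the four matrices
$$
\mathbb EX,\qquad MM^\top/C,\qquad\mathbb E\,xx^\top,\qquad\mathbb E(X-\rho^2I/d)^{\otimes2}.
$$
Each is an average, over ordered pairs of classes, of terms with norm at most $9$ that depend only on those two classes. Terms from disjoint pairs are independent. So each matrix has mean squared distance $O(1/C)$ from its expectation over the data. By Markov's inequality, all four distances are at most $\frac12d^{-2}\log d$ with probability tending to one.

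By rotation invariance, the first three expectations are multiples of $I$. The second has trace $\rho^2+o(1)$ and the third has trace $1$. This proves items 2 and 4.

For item 3 it remains to bound the fourth expectation, so we now average over the data as well. Let $x'$ be $x^+$ or $x^-$, and condition on $\chi=\langle x,x'\rangle$. Then $x$ is uniform on the sphere and $x'=\chi x+\sqrt{1-\chi^2}\,x^\perp$, where $x^\perp$ is a uniform unit vector orthogonal to $x$. The variable $x^\top Ax$ has mean $\operatorname{tr}A/d$ and variance at most $2\|A\|^2/d^2$. The variable $x^\top Ax^\perp$ has second moment at most $\|A\|^2/(d(d-1))$. Hence $x^\top Ax'-\chi\operatorname{tr}A/d$ has second moment $O(\|A\|^2/d^2)$.

By the tail bounds above, $\langle x,x^+\rangle-\rho^2$ and $\langle x,x^-\rangle$ have second moments $O(1/d+1/n)$. Also $(\operatorname{tr}A/d)^2\le\|A\|^2/d$. So the fourth expectation has operator norm $O(d^{-2})$, and item 3 follows. ∎

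We assume these four properties from now on.

### B.2 Emergence

**Lemma 2.** *Let $\beta_0=d^{1/5}$ and fix $R\in(0,\infty]$. There is a time $t_0\ge1$ with $\log t_0=O(\beta_0)$ such that all training margins are positive on $(0,t_0]$, and*
$$
\int_0^{t_0}\|\dot U\|\,dt=o(1),\qquad\|W(t_0)\|=(1+o(1))\beta_0\sqrt d,
$$
$$
\Lambda(t_0)\ge(1-o(1))\rho^2\beta_0,\qquad\alpha(t_0)<1/d .
$$
*At $t_0$, and for $d\log d\le t\le t_0$, we have $\alpha<1/d$ and both scores are $1-o(1)$.*

*Proof.* Write $W=\beta I+\Delta$ with $\operatorname{tr}\Delta=0$. Consider the maximal initial time interval on which
$$
-1/d\le\beta\le\beta_0,\qquad\alpha\le2/3,\qquad\|\Delta\|\le d^{-1/20},\qquad\max_c\|u_c\|\le d^{-2}.
$$
The cap is inactive there, and $|m_{\rm IW}|\le4(|\beta|+\|\Delta\|)d^{-2}$.

Put $m_0=(1-\alpha)\rho^2\beta$ and $w_0=1/(1+e^{m_0})$. Item 1 of Lemma 1 gives $m\ge m_0-1$ for every example. Item 3 gives $\|m-m_0\|_{L^2}=O(\beta_0\sqrt{\log d/d})$. On $[m_0-1,\infty)$, the function $1/(1+e^m)$ and the modulus of its derivative are at most $ew_0$. So $\zeta=w/w_0-1$ satisfies
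$$
|\zeta|\le2,\qquad\|\zeta\|_{L^2}=O(\beta_0\sqrt{\log d/d})=o(1).
$$
Change time by $d\tilde t=w_0\,dt$. Then
$$
\frac{dW}{d\tilde t}=(1-\alpha)\,\mathbb E[(1+\zeta)X]+O(d^{-2}),
$$
with the error measured in Frobenius norm. Apply items 2 and 3 and Cauchy–Schwarz to the trace and to the traceless part. For the embeddings, use that each label occurs with probability $2/C$. We obtain
$$
\frac{d\beta}{d\tilde t}=\frac{(1-\alpha)(\rho^2+o(1))}{d}\ge\frac{\rho^2}{4d},\qquad
\Big\|\frac{d\Delta}{d\tilde t}\Big\|=O\Big(\frac{\beta_0\log d}{d^{3/2}}\Big),\qquad
\Big\|\frac{du_c}{d\tilde t}\Big\|=O\Big(\frac{\beta_0}{C}\Big).
$$
Thus $\beta$ increases, $\tilde t=O(d\beta)$, and
$$
\|\Delta\|=O(\beta d^{-3/10}\log d)=o(d^{-1/20}),\qquad
\max_c\|u_c\|=O(d\beta_0^2/C)=o(d^{-2}).
$$
The path of $U$ has length $O(d\beta_0^2/\sqrt C)=o(1)$.

Since $\|\Delta\|=o(\beta)$, item 1 shows that every training, Flip and Relabel margin is at least $(1-o(1))(1-\alpha)\rho^2\beta$. In particular $T\ge0$, and (5) gives $G(a)\le o(1)-\beta^2d/4$. Hence $\alpha\le\frac12+o(1)$ throughout, and $\alpha<1/d$ once $\beta\ge3$.

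The interval can therefore end only when $\beta=\beta_0$. Call this time $t_0$. As $w_0\ge e^{-\beta}/2$, we have $e^\beta\ge\rho^2t/(8d)$. So $\log t_0=O(\beta_0)$, and $\beta\to\infty$ uniformly for $t\ge d\log d$. Also $t_0\ge1$, because $\dot\beta=O(1/d)$. Finally, $\mathcal L\le e^{-\min m}$ and $b=O(d^{1/6})=o(\beta_0)$ give the bound on $\Lambda(t_0)$. ∎

### B.3 The trajectory after emergence

For $t\ge t_0$, Propositions 1 and 2 apply with $D=1$. In particular, all training margins stay positive, $T>0$, and $\|W\|$ increases.

Let $\kappa=\|M\|_{\rm op}/(C-1)$. For any $d\times C$ matrix $Z$ with column mean $\bar Z$,
$$
\mathbb E\,x^\top W(Z_y-Z_{y^-})=\frac1{C-1}\sum_c\mu_c^\top W(Z_c-\bar Z)\le\kappa\|W\|\|Z\|. \tag{6}
$$
By Lemma 1, $\|M\|=(1+o(1))\rho\sqrt C$ and $\gamma_*:=\kappa\|M\|=(1+o(1))\rho^2/\sqrt d$. Define
$$
\varepsilon=\frac{\|U\|}{\|M\|},\qquad\omega=\frac{\|W\|}{\|M\|},\qquad\Gamma=\frac{\gamma}{\gamma_*},\qquad m_*=\gamma_*\|W\| .
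$$
Then $\Lambda=\Gamma m_*=(1+o(1))\Gamma\omega\tau$. By Lemma 2 and Proposition 2, $\Gamma$ is nondecreasing, $\Gamma(t_0)\ge1-o(1)$, and $m_*\ge(1-o(1))\rho^2\beta_0\to\infty$. Proposition 1 and (6) give
$$
\Gamma\le\frac{\min m}{m_*}\le\frac{\mathbb Em}{m_*}\le\frac{\|(1+\alpha)U+(1-\alpha)M\|}{\|M\|}\le(1+\alpha)\varepsilon+1-\alpha. \tag{7}
$$
Item 3 of Lemma 1 gives
$$
\big\|m_{\rm IC}-(1-\alpha)\rho^2\operatorname{tr}W/d\big\|_{L^2}=o(m_*),\qquad\rho^2|\operatorname{tr}W|/d\le(1+o(1))m_*. \tag{8}
$$

**Lemma 3.** *Let $R=\infty$. For $t\ge t_0$, the parameter path on $[t_0,t]$ has length $O(\sqrt d\,\Lambda)$, and $\Lambda=(1+o(1))\log t+o(\tau)$.*

*Proof.* We have $\|\dot\vartheta\|\ge T/\|W\|\ge\gamma\mathcal L$, so $\dot\Lambda=\|\dot\vartheta\|^2/\mathcal L\ge\gamma\|\dot\vartheta\|$. As $\gamma\ge\gamma_*/2$, this bounds the length.

Proposition 2 gives $1/\mathcal L\ge\gamma_*^2(t-t_0)/4$. Hence $\Lambda\ge\log t-O(\beta_0)$ for $t\ge2t_0$. For $t\le2t_0$ this bound holds because $\log t_0=O(\beta_0)$.

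Conversely, the length bound gives $\|W\|+\|U\|=O(\sqrt d\,\Lambda)$. So $\|\nabla m\|=O(d\Lambda^2)$ and $\frac d{dt}(1/\mathcal L)=O(d^2\Lambda^4)$. By (7), $\log(1/\mathcal L(t_0))=O(\beta_0)$. Integrating gives $\Lambda\le\log t+O(\log\Lambda+\beta_0)$. The claim follows because $\log\Lambda=o(\Lambda)$ and $\beta_0=o(\tau)$. ∎

When (7) is nearly an equality, it determines the behaviour on the evaluation prompts.

**Lemma 4.** *Suppose that at a time $t\ge t_0$ we have $\alpha=o(1)$, $\varepsilon=O(1)$ and $\Gamma\ge1+\varepsilon-o(1)$. Then the Flip margin is $(1-\varepsilon+o_P(1))m_*$ and the Relabel margin is $(1+o_P(1))m_*$.*

*Proof.* All terms of (7) equal $1+\varepsilon+o(1)$. The nonnegative variable $m/m_*-\Gamma$ has mean $o(1)$, so $m=(1+\varepsilon+o_P(1))m_*$.

By (6), $\mathbb Em_{\rm IC}\le m_*$ and $\mathbb Em_{\rm IW}\le(\varepsilon+o(1))m_*$. Their sum is $\mathbb Em$, so $\mathbb Em_{\rm IC}=(1+o(1))m_*$. Now (8) gives $m_{\rm IC}=(1+o_P(1))m_*$. The Flip margin is $2m_{\rm IC}-m$, which proves the first claim.

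Next, (7) gives $\|U+M\|=(1+\varepsilon+o(1))\|M\|$. Expanding the square gives $\langle U,M\rangle=(\varepsilon+o(1))\|M\|^2$, and hence $\|U-\varepsilon M\|=o(\|M\|)$. Since $\|M\|_{\rm op}=O(\sqrt{C/d})$, we get $\|U\|_{\rm op}=o(\sqrt C)$. For an independent uniform label $c$,
$$
\mathbb E(x^\top Wu_c)^2\le\frac{\|U\|_{\rm op}^2}{C}\,\mathbb E\|W^\top x\|^2=o(\|W\|^2/d)=o(m_*^2).
$$
The same holds for $c'$, which proves the second claim. ∎

It remains to show that (7) stays nearly tight. Let $R=\infty$ and define
$$
z(t)=1+\frac1{\|M\|}\int_0^t\|\dot U\|\,dt'\ \ge\ 1+\varepsilon(t).
$$
Let $t_1$ be the first time after $t_0$ at which $\alpha=1/d$. It is finite by Theorem 1.

**Lemma 5.** *On $[t_0,t_1]$,*
$$
\Gamma=(1+o(1))z,\qquad1+\varepsilon=(1+o(1))z,\qquad\omega^2=z^2-1+o(z^2).
$$
*Moreover, $z(t_1)\ge3-o(1)$.*

*Proof.* By (2), $T\le\bar T\le\|\dot U\|(\|U\|+\|M\|)$. Since $T=\|M\|^2\omega\dot\omega$, this gives $0<\omega\dot\omega\le z\dot z$. Therefore
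$$
S(t)=\int_{t_0}^t\Big(\frac{\dot z^2}{\omega\dot\omega}-\frac{\dot z}{z}\Big)dt'
$$
is nondecreasing. Proposition 2 says that $\frac d{dt}\log\Gamma\ge\dot z^2/(\omega\dot\omega)$. Integrate this, using $z(t_0)=1+o(1)$, and compare with (7):
$$
(1-o(1))\,z\,e^{S}\le\Gamma\le(1+1/d)(1+\varepsilon)\le(1+1/d)\,z .
$$
This proves the first two relations and shows that $S=o(1)$. Next,
$$
0\le z\dot z-\omega\dot\omega=\frac{z\,\omega\dot\omega}{\dot z}\,\dot S\le z^2\dot S .
$$
Since $z$ increases and $\omega(t_0)=o(1)$, integration gives the third relation.

At $t_1$ we have $G(a)\ge-d$ and $d=o(\|W\|^2)$. So (5) gives
$$
\|U\|^2\ge(\tfrac12-o(1))\|W\|^2. \tag{9}
$$
On the other hand, Cauchy–Schwarz and Proposition 2 give
$$
\|U\|\le o(1)+\Big(\int_{t_0}^{t_1}\frac{\|\dot U\|^2}{T}\,dt\int_{t_0}^{t_1}T\,dt\Big)^{1/2}\le o(1)+\|W\|\sqrt{\frac{\log z+o(1)}2}.
$$
Together these force $\log z\ge1-o(1)$, so $z\ge2$. Substituting the second and third relations into (9) gives $(z-1)(z-3)\ge-o(z^2)$. As $z\ge2$, we conclude that $z\ge3-o(1)$. ∎

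### B.4 Proofs of the theorems

**Proof of Theorem 2.** Positivity of the margins was shown above, and Lemma 2 covers $t\le t_0$. By Lemma 5, on $[t_0,t_1]$,
$$
\Lambda/\tau=z\sqrt{z^2-1}+o(z^2). \tag{10}
$$
The function $z\sqrt{z^2-1}$ is increasing. It equals $2\sqrt3$ at $z=2$ and $6\sqrt2$ at $z=3$. Below, $\eta'$ denotes positive constants depending on $\eta$.

*(a)* Lemma 5 and (10) give $\Lambda(t_1)\ge(6\sqrt2-o(1))\tau$. If $t\ge t_0$ and $\log t\le(6\sqrt2-\eta)\tau$, Lemma 3 therefore gives $t<t_1$ and $z\le3$. So $\alpha\le1/d$, and Lemma 4 applies with $\varepsilon=z-1+o(1)$. Since $m_*\to\infty$, $\mathrm{Relabel}=1-o(1)$. If $\log t\le(2\sqrt3-\eta)\tau$, then $z\le2-\eta'$, and $\mathrm{Flip}=1-o(1)$ as well.

*(b)* If $t\le t_1$, then Lemma 3 and (10) give $z\ge2+2\eta'$, so $\Gamma\ge2+\eta'$. If $t>t_1$, then $\Gamma\ge\Gamma(t_1)\ge3-o(1)$. By (7) and (8), the Flip margin satisfies
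$$
2m_{\rm IC}-m\le(2-\Gamma+o_P(1))\,m_* ,
$$
which tends to $-\infty$ in probability.

*(c)* Integrate Proposition 3 from time zero with $r=1/2$ and with $r=1$, using $\bar T\ge T\ge0$:
$$
\Psi_{1/2}(a)\ge\tfrac18\|W\|^2-\|M\|^2,\qquad\Psi_1(a)\ge\tfrac12\|U\|^2-\langle U,M\rangle .
$$
Since $0<\Psi_r'(a)\le3+2e^a+e^{-a}$, we have $\Psi_r(a)\le6e^a$ for all $a$. Thus
$$
6e^a\ge\|M\|^2\max\big\{\omega^2/8-1,\ \varepsilon(\varepsilon-2)/2\big\}. \tag{11}
$$
If $\log t\ge(8\sqrt2+\eta)\tau$, then Lemma 3 and (7) give $\omega\max\{2\varepsilon,1+\varepsilon\}\ge8\sqrt2+\eta/2$. So $\omega^2\ge8+\eta'$ or $\varepsilon\ge2+\eta'$. In either case (11) gives $e^a=\Omega(\|M\|^2\max\{1,\omega^2\})$.

Therefore $1-\alpha=O(1/C)$ and $(1-\alpha)\|W\|=O(C^{-1/2})$. The latter bounds the contribution of any unit context input to a score. The remaining term of the Relabel margin changes sign when $c$ and $c'$ are exchanged, so $\mathrm{Relabel}=\frac12+o(1)$. ∎

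**Proof of Theorem 3.** Lemma 2 holds for every fixed cap, so ICL emerges and $\Lambda(t_0)>0$. Proposition 2 gives $\mathcal L\to0$. If $R>\rho$, then $\|M\|\le rR\sqrt C$ for some $r<1$, and (b) follows from Theorem 1.

Let $R<\rho$ and put $\bar\varepsilon=R\sqrt C/\|M\|=R/\rho+o(1)$. The trajectory agrees with the uncapped one until the first time $t_R$ at which $\varepsilon=\bar\varepsilon$. Lemmas 2 and 5 give $t_0<t_R<t_1$. By Lemma 5, the hypotheses of Lemma 4 hold on $[t_0,t_R]$, and $\Gamma(t_R)=1+\bar\varepsilon+o(1)$.

For every $t\ge t_R$, monotonicity of $\Gamma$ and (7) give
$$
1+\bar\varepsilon-o(1)\le\Gamma\le1+\varepsilon-\alpha(1-\varepsilon),\qquad\varepsilon\le\bar\varepsilon .
$$
Since $\bar\varepsilon$ is bounded away from one, this forces $\alpha=o(1)$ and $\varepsilon=\bar\varepsilon-o(1)$. So Lemma 4 applies at every $t\ge t_0$, with $1-\varepsilon$ bounded away from zero. Both evaluation margins tend to $+\infty$ in probability, uniformly in $t$. Together with Lemma 2, this proves (a). ∎
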